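# When Does Separable Approximate Linear Programming Work in Large Dynamic Oligopolies?

Claude

*Autonomous unpublished manuscript*

## Abstract

Farias, Saure and Weintraub approximate a firm's value function by a sum of terms, each depending on the firm's own state and on the number of rivals in a single state, and fit this sum by linear programming. We ask whether the fit becomes exact as the number of firms $N$ grows. We study the program without constraint sampling, in smooth models with finitely many individual states and a globally stable steady state whose Jacobian is irreducible. The answer depends on the diagonally weighted $\ell_p$ norms of that Jacobian. With oblivious rivals, strongly convex profits and a constant exit rate, there is a critical discount factor. Below it the error is $N^{-\alpha+o(1)}$, up to a term of order $1/N$, where $\alpha$ can take a continuum of values. Above it the error does not vanish. Under a curvature condition, the lower bounds extend to state-dependent strategies and endogenous exit. In a two-state model with nearly inelastic entry, the resulting bias keeps the best response algorithm away from equilibrium. Against oblivious rivals, one additional basis function gives error $O(1/N)$ at every discount factor.

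## 1 Introduction

The framework of Ericson and Pakes (1995) is the standard model of industry dynamics, but its Markov perfect equilibria (MPE) can be computed exactly only for small industries. Farias, Saure, and Weintraub (2012) (hereafter, FSW) reach industries with tens of firms by iterating an approximate best response. Each step solves a linear program over a *separable* architecture. Given the firm's own state, the value function is approximated by a sum of arbitrary functions, each of the number of rivals in one individual state.

Large industries look like the easy case for this method. The industry state stays close to a steady state, and near that point the value function is almost affine. The architecture therefore contains a function whose average error is $O(1/N)$. FSW also report good agreement with oblivious equilibrium at 20 and 40 firms. Their error bound, however, involves the best *uniform* approximation, which has no reason to improve with $N$. This leaves a basic question: does the linear program find the accurate approximation that its architecture contains?

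We show that it often does not, and we identify what decides the matter. Let $A$ be the Jacobian of the limiting industry dynamics, and define

$$\Lambda(p)=\inf_{a>0}\ \sup_{z\ne0}\ \frac{\sum_j a_j|(Az)_j|^p}{\sum_j a_j|z_j|^p},\qquad p\ge0, \tag{1.1}$$

with the convention $0^0=0$. Let $b$ be the discount factor adjusted for exit. Suppose that rivals are oblivious, profits are convex with a nonzero Hessian, and the exit rate is constant. Under the regularity assumptions of Section 3, our results give the following dichotomy.

- If $b\Lambda(p)>1$ for every $p$, every feasible solution overstates the value by a constant at every typical state.
- If $b\Lambda(p)<1$ for some $p$, let $p_+$ be the supremum of such $p$. The error, plus $1/N$, is $N^{-\min(1,\,p_+/2)+o(1)}$.

The main contribution is the lower bound, which also covers smooth state-dependent strategies and endogenous exit under a curvature condition. The architecture allows arbitrary functions on a grid that is refined with $N$. We prove that, as far as the exponent is concerned, none of them does better than the powers $|z_j|^p$.

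Failure does not require an unusual model. Consider an industry with convex profits in which incumbents survive with probability $0.9$, the discount factor is $0.925$, and the state distinguishes new firms from established ones. The distinction has no effect on payoffs. The error is $O(1/N)$ when vacancies are filled with probability $0.19$. It is about $N^{-0.66}$ when that probability is $0.25$, and it does not vanish when the probability is $0.31$. For this model with nearly inelastic entry, we also show that the bias persists through the iterations of the algorithm.

Our results concern the program on which the theory of FSW is built, and its restriction to a fixed neighborhood of the steady state. They do not cover the sampled and regularized programs used in their experiments.

Section 2 discusses related work. Section 3 presents the model and Section 4 the linear program. Section 5 states the error bounds and a repair. Section 6 studies the iterated algorithm, and Section 7 concludes. Proofs are in Appendices A to D.

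## 2 Related Literature

Approximate linear programming is due to Schweitzer and Seidmann (1985). The closest earlier result is Theorem 3 of de Farias and Van Roy (2003), which bounds the error from above when the span of the basis contains a Lyapunov function. Our upper bounds apply their idea. What we add is a converse for the architecture of FSW, and with it the exact exponent.

Petrik and Zilberstein (2009) attribute large errors to "virtual loops" created by the approximation, and Desai, Farias, and Moallemi (2012) relax the constraints to reduce such errors. Our lower bound can be read as determining when such loops arise in a stable industry. Other work improves the choice of state relevance weights (Pakiman et al. 2020; Li et al. 2026). That cannot remove our lower bound, which holds at each typical state for the whole feasible set. Adelman and Mersereau (2008) study approximations that are additive across agents. For identical agents these are linear in the histogram, a much smaller class than ours.

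Separable Lyapunov functions have been studied mainly for monotone systems (Dirr et al. 2015; Coogan 2019) and in the diagonal quadratic case (Kaszkurewicz and Bhaya 2000). Weighted $\ell_p$ norms appear as sufficient conditions for stability in Proskurnikov, Davydov, and Bullo (2022). Our dynamics need not be monotone, because entry falls when incumbents are numerous. We know of no earlier result showing that weighted $\ell_p$ norms are necessary in this setting. The proof borrows two ideas. One is averaging over dilations, which Rosier (1992) used to construct homogeneous Lyapunov functions, although his construction does not preserve separability. The other is the selection of a scale by Pólya peaks (Drasin and Shea 1972).

Finally, oblivious strategies were introduced by Weintraub, Benkard, and Van Roy (2008). The $O(1/N)$ accuracy of linearization around a stable mean field is standard; see Gast (2017).

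## 3 A Dynamic Oligopoly Model

### 3.1 Model and Notation

We take the view of one firm that responds to a given strategy of its rivals. Throughout, $C$ denotes a positive constant independent of $N$, and $\rho(\cdot)$ is the spectral radius.

**State Space.** The individual states are $\mathcal X=\{1,\dots,d\}$, with $d\ge2$ fixed. The firm has state $x\in\mathcal X$. There are $N$ other slots, each vacant (state $\emptyset$) or occupied by a rival. Let $m_j$ be the fraction of slots in state $j$, let $n=\sum_{j\in\mathcal X}m_j$, and put $m_\emptyset=1-n$. Then $m$ belongs to the grid $D_N=D\cap N^{-1}\mathbb Z^d$, where $D=\{m\ge0:n\le1\}$.

**Rivals' Dynamics.** Given $(x,m)$, slots move independently of one another and of the firm. A slot in state $i\in\mathcal X\cup\{\emptyset\}$ moves to $j$ with probability $P^N_{ij}(x,m)$. These probabilities summarize the rivals' investment, exit and entry strategies. We write $m'$ for the next state.

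**Assumption 3.1.** Uniformly, $P^N(x,m)=P(m)+O(1/N)$, where $P$ is $C^2$ on $D$. The map $F_j(m)=\sum_i m_iP_{ij}(m)$, $j\in\mathcal X$, has an interior fixed point $\bar m$ that attracts every point of $D$. The matrix $A=DF(\bar m)$ is irreducible and $\rho(A)<1$. For each $j\in\mathcal X$, the variance $\tau_j^2(m)=\sum_i m_iP_{ij}(m)(1-P_{ij}(m))$ is positive at $\bar m$.

We write $z=m-\bar m$ and $\tilde F(z)=F(\bar m+z)-\bar m$. Rivals are *oblivious* if $P$ is constant, in which case $\tilde F(z)=Az$.

**Firm's Objective.** The discount factor is $\beta\in(0,1)$. An action $\iota$, from a compact set, specifies investment and an exit rule. It yields a bounded expected payment $k(x,\iota)$, equal to sell-off proceeds less investment costs, and substochastic transition probabilities $Q^\iota_{xy}$. The Bellman operator is

$$(Tv)(x,m)=\pi^N(x,m)+H_x\big(E[v(\cdot,m')]\big),\qquad H_x(w)=\sup_\iota\Big\{k(x,\iota)+\beta\sum_yQ^\iota_{xy}w_y\Big\}.$$

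Its fixed point $V^*$ is the best response value function. Each $H_x$ is convex, nondecreasing and $\beta$-Lipschitz in the sup norm.

**Assumption 3.2.** Uniformly, $\pi^N=\pi+O(1/N)$, where $\pi(x,\cdot)$ is $C^2$ on $D$. The map $H$ is $C^2$ near the solution $\bar w$ of $\bar w=\pi(\cdot,\bar m)+H(\bar w)$. Write $DH(\bar w)=\beta Q$. The set $\mathcal X_0$ of states reachable under $Q$ from every state is nonempty, and the restriction of $Q$ to $\mathcal X_0$ has spectral radius $\rho(Q)>0$.

The matrix $Q$ describes the firm's own transitions at the steady state. The last condition holds whenever $Q$ is irreducible. We use two effective discount factors,

$$b=\beta\rho(Q),\qquad \bar b=\beta\sup_{x,\iota}\sum_yQ^\iota_{xy}.$$

They satisfy $b\le\bar b\le\beta$, and they coincide when the exit rate is an exogenous constant.

**State Relevance Weights.** The weights $c$ form a probability distribution on $\mathcal X\times D_N$.

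**Assumption 3.3.** For every $p>0$, $E_c|z|^p=O(N^{-p/2})$.

The long-run weights recommended by FSW satisfy this assumption, by Lemma A.1. Assumptions 3.1 to 3.3 are in force throughout Sections 4 and 5.

### 3.2 A Specific Model

In the *entry model*, $d=2$. Firms in state 1 are new and firms in state 2 are established. Every incumbent survives with probability $\sigma\in(0,1)$, and survivors are established in the next period. Each vacancy is filled by a new firm with probability $\lambda\in(0,1)$. Profits are $\pi(n)>0$, with $\pi''>0$. An example is $\pi(n)=\frac12(1+n)^{-2}$, the large-market limit of Cournot competition with linear demand and quadratic costs. Here

$$A=\begin{pmatrix}-\lambda&-\lambda\\ \sigma&\sigma\end{pmatrix},\qquad \rho(A)=|\sigma-\lambda|,\qquad \mathcal X_0=\{2\},\qquad b=\bar b=\beta\sigma .$$

This behavior is the MPE of a simple game. Each vacancy receives an entry opportunity with probability $\lambda$, and entry costs are always below $\beta\min\pi/(1-b)$, so every opportunity is taken.

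## 4 Approximate Dynamic Programming

### 4.1 The Linear Program

Let $R\subseteq D$ be a fixed closed neighborhood of $\bar m$, and let $\bar V$ be a constant that bounds $V^*$ from above for all $N$. Consider

$$\begin{array}{ll}\min& E_c\,v\\ \text{s.t.}& v(x,m)=\sum_{j\in\mathcal X}f_{xj}(m_j)\ \text{ and }\ (Tv)(x,m)\le v(x,m)\quad\text{for } m\in R\cap D_N,\\ & v(x,m)=\bar V\quad\text{for } m\in D_N\setminus R,\end{array}\tag{4.1}$$

where the functions $f_{xj}$ are arbitrary. For $R=D$ this is program (5.2) of FSW with their separable basis. We also use the ellipsoids $R_r=\{m:\|m-\bar m\|\le r\}$, for a fixed Euclidean norm in which $A$ is a strict contraction.

Every feasible $v$ satisfies $v\ge V^*$. Indeed, a positive maximum $M$ of $V^*-v$ would be attained in $R$, giving $M\le\beta M$. The error of the program is therefore

$$e_N(R)=\inf\{E_c(v-V^*):v\text{ is feasible for (4.1)}\}.$$

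### 4.2 Linearization and Curvature

Let $L(x,m)=\bar w_x+\ell_x\cdot z$, where

$$\ell_x=\nabla\pi(x,\bar m)+\beta\sum_yQ_{xy}A^\top\ell_y .$$

This system has a unique solution because $b\rho(A)<1$. The function $L$ is separable, and Lemma A.2 shows that $E_c|V^*-L|=O(1/N)$. Any larger error is due to the linear program.

Let $G_x(z)$ be the quadratic term in the Taylor expansion of $m\mapsto\pi(x,m)+H_x(L(\cdot,F(m)))$ at $\bar m$. Curvature can be harmless, for example when it is negative. This is expressed by the following system in diagonal quadratic forms $U_x$:

$$U_x(z)\ \ge\ G_x(z)+\beta\sum_yQ_{xy}U_y(Az)\qquad\text{for all } z\in\mathbb R^d,\ x\in\mathcal X_0. \tag{4.2}$$

We say that the model is *convex* if the forms $G_x$, $x\in\mathcal X_0$, are positive semidefinite and not all zero. This holds if rivals are oblivious and profits are convex in $m$, with a nonzero Hessian at $\bar m$ for some $x\in\mathcal X_0$. In particular, the entry model is convex.

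### 4.3 Weighted $\ell_p$ Norms

Write $W_{p,a}(z)=\sum_ja_j|z_j|^p$, and recall $\Lambda$ from (1.1). Let $|A|$ be the entrywise absolute value of $A$, and put $\hat\rho=\rho(|A|)$.

**Lemma 4.1.**

1. For $0\le p\le1$, $\Lambda(p)$ is the spectral radius of the matrix $(|A_{jk}|^p)$. For $p\ge1$, $\hat\rho^{\,p}/d\le\Lambda(p)\le\hat\rho^{\,p}$.
2. $\Lambda$ is log-convex on $(0,\infty)$.
3. If $b'>0$, $a\ge0$, $a\neq0$, and $b'W_{p,a}(Az)\le W_{p,a}(z)$ for all $z$, then $b'\Lambda(p)\le1$.
4. In a convex model with $b\Lambda(2)>1$, system (4.2) has no solution.

Define the *critical discount factor* $b^*=1/\inf_{p\ge0}\Lambda(p)\in(0,\infty]$. For $b<b^*$, put

$$p_+=\sup\{p>0:b\Lambda(p)<1\},\qquad \alpha=\min\{1,p_+/2\}.$$

The set defining $p_+$ is nonempty, since part 1 makes $\Lambda$ continuous at $0$. By part 2, $b\Lambda(p)>1$ for every $p>p_+$.

## 5 Theoretical Guarantees

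### 5.1 Lower and Upper Bounds

**Theorem 5.1.** *Let $0\le q<2$. Suppose that $b\Lambda(p)>1$ for every $p\ge q$, and that the model is convex or, more generally, that (4.2) has no solution. For every $R$ and $K$ there is $\varepsilon_0>0$ such that, for large $N$, every feasible $v$ satisfies*

$$v(x,m)-V^*(x,m)\ \ge\ \varepsilon_0N^{-q/2}\qquad\text{whenever } |z|\le KN^{-1/2}.$$

*In particular, $e_N(R)\ge N^{-q/2}/C$.*

**Theorem 5.2.** *Let $p>0$. Then $e_N(R)=O(N^{-\min(p,2)/2})$ in each of the following cases.*

1. *Rivals are oblivious, $R=D$, and $\bar b\Lambda(p)<1$.*
2. *$R=R_r$ with $r$ sufficiently small, and either $\bar b\Lambda(p)<1$, or $p\le2$ and $b\Lambda(p)<1$.*

*Moreover, if the inequalities in (4.2) can be satisfied strictly for all $z\ne0$ and all $x\in\mathcal X$, then $e_N(R_r)=O(1/N)$ for sufficiently small $r$.*

The last statement shows that Theorem 5.1 needs a curvature condition. Taking $q=0$, or taking $q$ just above $p_+$ and $p$ just below it, gives the following.

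**Corollary 5.3.** *Suppose that the model is convex.*

1. *If $b>b^*$, then $\liminf_N e_N(R)>0$ for every $R$.*
2. *If $b<b^*$, rivals are oblivious and $b=\bar b$, then $e_N(D)+1/N=N^{-\alpha+o(1)}$.*
3. *If $b<b^*$ and $p_+<2$, then for every $\varepsilon>0$, all sufficiently small $r$ and all large $N$,*
$$N^{-\alpha-\varepsilon}\le e_N(R_r)\le N^{-\alpha+\varepsilon}.$$

Parts 1 and 3 allow endogenous exit and state-dependent strategies. They apply to the best response against an MPE whenever that MPE satisfies our assumptions.

### 5.2 Example

In the entry model, Lemma 4.1 gives $\Lambda(p)=\lambda^p+\sigma^p$ for $p\le1$, and $\Lambda(p)\le(\lambda+\sigma)^p$ for $p\ge1$. The latter is an equality, because $z=(\lambda,\sigma)$ has $Az=(\lambda+\sigma)(-\lambda,\sigma)$. Table 1 lists the resulting regimes.

| Regime | Error $e_N(D)$ | Range for $\beta=0.925$, $\sigma=0.9$ |
|---|---|---|
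| $b(\lambda+\sigma)^2<1$ | $O(1/N)$ | $\lambda<0.196$ |
| $b(\lambda+\sigma)<1<b(\lambda+\sigma)^2$ | $N^{-\alpha+o(1)}$, with $\alpha=\dfrac{\log(1/b)}{2\log(\lambda+\sigma)}$ | $0.196<\lambda<0.301$ |
| $b(\lambda+\sigma)>1$ | bounded away from $0$ | $\lambda>0.301$ |

Table 1: Error in the entry model. Numerical thresholds are rounded.

As $\lambda$ rises, the exponent falls continuously from $1$ to $1/2$, after which convergence stops altogether. If the payoff-irrelevant distinction between new and established firms is dropped, the architecture is exact.

The example shows the mechanism. Compare an industry with excess size $y$ to one with excess size $-y$. Their expected next states are $(-\lambda y,\sigma y)$ and $(\lambda y,-\sigma y)$. A separable function has the same total on this pair as on the pair $(\lambda y,\sigma y)$ and $(-\lambda y,-\sigma y)$. So the program cannot distinguish an industry in which entry offsets a shock from one in which entry reinforces it. The true multiplier is $\sigma-\lambda$, but the program must also allow for $\sigma+\lambda$.

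### 5.3 Basis Functions

The same analysis shows how to enlarge the architecture.

**Proposition 5.4.**

1. *If rivals are oblivious, adding the single basis function $n^2$ gives $e_N(D)=O(1/N)$.*
2. *For general rivals, adding the products $m_jm_k$ gives $e_N(R_r)=O(1/N)$ for sufficiently small $r$.*

*Both statements hold for every $\beta<1$ and allow endogenous exit.*

The first repair works because the $\chi^2$ distance to the steady state is a Lyapunov function. It is separable over all slot states, including vacancy, and the architecture of FSW omits the vacancy term.

## 6 Equilibrium

Theorem 5.1 concerns one best response to a smooth strategy. Later iterates of the algorithm need not be smooth, and one might hope that they correct the bias. We now rule this out in the entry model when entry is nearly inelastic.

Each vacancy receives an opportunity with probability $\lambda$. The potential entrant then draws a cost and enters if the cost is below a state-dependent cutoff. As in FSW, an iteration solves (4.1) with $R=D$ against the current entry rule, and takes $\beta E[v(1,m')]$ as the new cutoff. An *$\varepsilon$-weighted MPE* requires, among other things, that the cutoff be within $\varepsilon$ of the true value of entry on average (FSW, Definitions E.1 and E.2). We average under the invariant distribution of the rule being tested.

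**Theorem 6.1.** *Consider the entry model with $b(\lambda+\sigma)>1$. There are $\eta,\varepsilon_0>0$ with the following property. If the entry cost is below $\beta\min\pi^N/(1-b)$ with probability at least $1-\eta$, then for large $N$ no iterate from the second onward is an $\varepsilon_0$-weighted MPE. This holds for every initial rule and every choice of state relevance weights.*

The cutoffs are too high by a constant. The stopping statistic of FSW does not detect this. It measures the gain from a change in an incumbent's strategy, and incumbents in this model have no decisions to make.

## 7 Conclusions and Extensions

In a large industry, an accurate separable approximation does not ensure an accurate linear program. In the convex models of Corollary 5.3, the deciding quantity is the function $\Lambda$, which can be computed from a $d\times d$ Jacobian before the program is solved. For $p\le1$ this is an eigenvalue problem, and for $p=2$ it reduces to linear matrix inequalities.

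Several cases remain open. We do not treat the boundary $b=b^*$, or a number of individual states that grows with $N$. When exit is endogenous and $R=D$, our two bounds use the different discount factors $b$ and $\bar b$, and they need not match. We bound errors in values and entry cutoffs, but not in investment. Finally, sampled constraints are confined to a region that may shrink with $N$, so our lower bounds do not apply to them.

## References

Adelman, D. and A. Mersereau (2008). Relaxations of weakly coupled stochastic dynamic programs. *Operations Research 56*.

Calderón, A. P. and A. Zygmund (1951). A note on the interpolation of linear operations. *Studia Mathematica 12*.

Coogan, S. (2019). A contractive approach to separable Lyapunov functions for monotone systems. *Automatica 106*.

de Farias, D. P. and B. Van Roy (2003). The linear programming approach to approximate dynamic programming. *Operations Research 51*.

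Desai, V., V. Farias, and C. Moallemi (2012). Approximate dynamic programming via a smoothed linear program. *Operations Research 60*.

Dirr, G., H. Ito, A. Rantzer, and B. Rüffer (2015). Separable Lyapunov functions for monotone systems: Constructions and limitations. *Discrete and Continuous Dynamical Systems B 20*.

Drasin, D. and D. Shea (1972). Pólya peaks and the oscillation of positive functions. *Proceedings of the AMS 34*.

Ericson, R. and A. Pakes (1995). Markov-perfect industry dynamics: A framework for empirical work. *Review of Economic Studies 62*.

Farias, V., D. Saure, and G. Weintraub (2012). An approximate dynamic programming approach to solving dynamic oligopoly models. *RAND Journal of Economics 43*. Numbering refers to the July 2011 version.

Gast, N. (2017). Expected values estimated via mean-field approximation are 1/N-accurate. *Proceedings of the ACM on Measurement and Analysis of Computing Systems 1*.

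Kaszkurewicz, E. and A. Bhaya (2000). *Matrix Diagonal Stability in Systems and Computation*. Birkhäuser.

Li, S., A. Cire, A. Diamant, and V. Sarhangian (2026). Dual-based weight selection for approximate linear programming. arXiv:2608.24629.

Pakiman, P., S. Nadarajah, N. Soheili, and Q. Lin (2020). Self-guided approximate linear programs. arXiv:2001.02798.

Petrik, M. and S. Zilberstein (2009). Constraint relaxation in approximate linear programs. *Proceedings of ICML*.

Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials with only real zeros. *Journal of Combinatorial Theory A 77*.

Proskurnikov, A., A. Davydov, and F. Bullo (2022). The Yakubovich S-lemma revisited: Stability and contractivity in non-Euclidean norms. arXiv:2207.14579.

Rosier, L. (1992). Homogeneous Lyapunov function for homogeneous continuous vector field. *Systems and Control Letters 19*.

Schweitzer, P. and A. Seidmann (1985). Generalized polynomial approximations in Markovian decision processes. *Journal of Mathematical Analysis and Applications 110*.

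Weintraub, G., C. L. Benkard, and B. Van Roy (2008). Markov perfect industry dynamics with many firms. *Econometrica 76*.

## A Preliminaries

**Lemma A.1.** *There is $\theta<1$ such that, for every $p\ge1$ and every adapted sequence of own states,*
$$\|z_t\|_{L^p}\le C_p(\theta^t|z_0|+N^{-1/2}).$$

*Proof.* For small $r$, $F$ contracts $R_r$. By compactness and global attraction, some iterate of $F$ maps $D$ into $R_r$. Since $F$ is Lipschitz, there is $k$ with $|F^k(m)-\bar m|\le|z|/2$ on $D$. By Hoeffding's inequality, each one-step error $m_{t+1}-F(m_t)$ has $L^p$ norm $O(N^{-1/2})$. Hence $\|z_{t+k}\|_{L^p}\le\frac12\|z_t\|_{L^p}+C_pN^{-1/2}$. Iterate, and use the Lipschitz property at intermediate times. □

For quadratic forms $U=(U_x)$, define
$$g^U_x(z)=\pi(x,m)+H_x\big((L+U)(\cdot,F(m))\big)-(L+U)(x,m).$$

**Lemma A.2.** *Uniformly, $T(L+U)-(L+U)=g^U+O(1/N)$, and*

$$g^U_x(z)=G_x(z)+\beta\sum_yQ_{xy}U_y(Az)-U_x(z)+o(|z|^2)\quad\text{as } z\to0. \tag{A.1}$$

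*Moreover, $|TL-L|$ and $|V^*-L|$ are at most $C(|z|^2+1/N)$.*

*Proof.* The state $m'$ has mean $F(m)+O(1/N)$ and covariance $O(1/N)$. This gives the first claim. Equation (A.1) is Taylor's formula, since the definitions of $\bar w$ and $\ell$ cancel the constant and linear terms. Taking $U=0$ bounds $|TL-L|$. Finally,
$$|V^*-L|(x,m)\le|TL-L|(x,m)+\beta\max_yE|V^*-L|(y,m').$$
Iterate this inequality and apply Lemma A.1. □

**Proof of Lemma 4.1.** *Part 1.* For $p\le1$ we have $|(Az)_j|^p\le\sum_k|A_{jk}|^p|z_k|^p$, with equality at unit vectors. The supremum in (1.1) is therefore $\max_k\sum_ja_j|A_{jk}|^p/a_k$. The Collatz–Wielandt formula gives the first claim.

For $p\ge1$, let $\xi,\xi'>0$ be right and left Perron vectors of $|A|$. Jensen's inequality gives
$$|(Az)_j|^p\le(\hat\rho\xi_j)^{p-1}\sum_k|A_{jk}|\xi_k^{1-p}|z_k|^p.$$
Summing with weights $a_j=\xi'_j\xi_j^{1-p}$ proves the upper bound. For the lower bound, given $a$, choose $j$ to maximize $a_j\xi_j^p$. Take $z_k=\pm\xi_k$ with the signs of row $j$. Then $W_{p,a}(Az)\ge a_j(\hat\rho\xi_j)^p\ge\hat\rho^{\,p}W_{p,a}(z)/d$.

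*Part 2.* We use Thorin's interpolation argument, in the form that allows exponents below one (Calderón and Zygmund 1951). Note that $\Lambda(p)=\inf\|SAS^{-1}\|_{p\to p}^p$ over positive diagonal matrices $S$. These norms are unchanged on complex vectors, as one sees by averaging $|\mathrm{Re}(e^{i\phi}z_j)|^p$ over $\phi$.

Fix $p_0,p_1>0$ and $S_0,S_1$. For $0\le\mathrm{Re}\,\zeta\le1$, put
$$S_\zeta=S_0^{1-\zeta}S_1^\zeta,\qquad A_\zeta=S_\zeta AS_\zeta^{-1},\qquad 1/p_\zeta=(1-\zeta)/p_0+\zeta/p_1.$$
Let $M_i=\|A_i\|_{p_i\to p_i}$ for $i=0,1$. Take $\theta\in(0,1)$, $p=p_\theta$ and $0<k<\min(p_0,p_1)$. Suppose that $\|z\|_p=1$ and $y=A_\theta z\neq0$. Put $z_j(\zeta)=\mathrm{sgn}(z_j)|z_j|^{p/p_\zeta}$ and $\hat y_j=|y_j|/\|y\|_p$. The function
$$\Psi(\zeta)=\sum_{j:\,y_j\neq0}|(A_\zeta z(\zeta))_j|^k\,\big|\hat y_j^{\,p-kp/p_\zeta}\big|$$
is bounded and has a subharmonic logarithm. Hölder's inequality gives $\Psi\le M_i^k$ on $\mathrm{Re}\,\zeta=i$, while $\Psi(\theta)=\|y\|_p^k$. The three lines theorem yields $\|y\|_p\le M_0^{1-\theta}M_1^\theta$. With $t=\theta p/p_1$, we have $p=(1-t)p_0+tp_1$ and $\Lambda(p)\le(M_0^{p_0})^{1-t}(M_1^{p_1})^t$. Now optimize over $S_0$ and $S_1$.

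*Part 3.* Unit vectors give $a_k\ge b'a_j|A_{jk}|^p$ for all $j,k$. Irreducibility then implies $a>0$, so $a$ is admissible in (1.1).

*Part 4.* The set $\mathcal X_0$ is closed and irreducible under $Q$. Let $\omega>0$ be a left Perron vector of $Q$ on $\mathcal X_0$. If $U$ solves (4.2), iterating that inequality gives $U_x\ge G_x\ge0$, because $b\rho(A)^2<1$. Thus $\sum_x\omega_xU_x=W_{2,a}$ for some nonzero $a\ge0$. Summing (4.2) against $\omega$ gives $W_{2,a}(z)\ge bW_{2,a}(Az)$. By part 3, $b\Lambda(2)\le1$, a contradiction. □

## B Proof of Theorem 5.1

We suppose that a feasible solution is too accurate. We then find a scale at which it grows like a power, and extract from it a weighted $\ell_p$ Lyapunov function. Two facts are used.

**(F1)** If $S$ is a sum of independent Bernoulli variables with mean $\mu$ and variance $s^2$, and $\phi$ is the standard normal density, then
$$\sup_k|sP(S=k)-\phi((k-\mu)/s)|\le C/s$$
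for a universal $C$. This is Platonov's local limit theorem; see Pitman (1997).

**(F2)** Let $Y$ have a continuous, compactly supported density. Suppose that real functions $\psi_i$ converge in $C^1$, on compact sets, to a nonzero linear function $\psi$. Then the densities of $\psi_i(Y)$ are eventually supported in a fixed interval, and they converge uniformly to the continuous density of $\psi(Y)$. The same holds after adding independent noise whose support shrinks to $0$. To see this, change variables in a coordinate on which $\psi$ depends.

By Lemma 4.1(4), we may assume that (4.2) has no solution. Since $1<b\Lambda(2)\le b\hat\rho^{\,2}$, we have $\hat\rho>1$. Put $h=N^{-1/2}$.

If the conclusion fails, then along a subsequence there are feasible $v$ and states $(x^\circ,m^\circ)$ with $|z^\circ|\le Kh$ and $(v-V^*)(x^\circ,m^\circ)=o(h^q)$. By Lemma A.2, choose $C_1$ so that $\tilde L=L-C_1(|z|^2+h^2)\le V^*$. Define
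$$u=v-\tilde L\ge0,\qquad \delta=u(x^\circ,m^\circ)+h^2.$$
Then $\delta=o(h^q)$, because $q<2$.

Let $U_x=-C_1|z|^2$ and $g=g^U$, and let $\tilde G_x$ be the quadratic form in (A.1). Fix a cube $B\subset R\cap\operatorname{int}D$ centered at $\bar m$. Its grid points form a product set, and $u$ is nonnegative and separable there. So we can write $u(x,m)=\sum_jf_{xj}(z_j)$ on $B$, with new functions $f_{xj}\ge0$. Extend them as step functions to real arguments.

**Step 1: A continuum inequality.** For $m$ near $\bar m$, feasibility and the convexity of $H$ give

$$u(x,m)\ge g_x(z)-Ch^2+\sum_y\partial_yH_x\big(E\tilde L(\cdot,m')\big)\,E\,u(y,m'). \tag{B.1}$$

The derivatives are nonnegative and tend to $\beta Q_{xy}$ as $z,h\to0$. Since $u\ge0$,
$$E\,u(y,m')\ge\sum_jE[f_{yj}(z'_j);\,m'\in B].$$
By Chebyshev's inequality, $P(m'\notin B)=O(h^2)$. Thus (F1) gives, for grid values $t$,

$$P(z'_j=t,\ m'\in B)=\frac{h}{\tau_j(m)}\,\phi\Big(\frac{t-\tilde F_j(z)}{\tau_j(m)h}\Big)+O(h^2). \tag{B.2}$$

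The main term has order $h$ whenever $|t-\tilde F_j(z)|=O(h)$.

Fix $\beta'<\beta$, with $\beta'>0$. Let $\gamma_j$ be the normal density with mean zero and variance $\tau_j^2(\bar m)h^2$, conditioned on $[-K'h,K'h]$. Take $K'$ large, then $r_1$ small, and then $N$ large. Equations (B.1) and (B.2) give

$$\sum_jf_{xj}(z_j)\ \ge\ g_x(z)-Ch^2+\beta'\sum_yQ_{xy}\sum_j(f_{yj}*\gamma_j)\big(\tilde F_j(z)\big) \tag{B.3}$$

for $x\in\mathcal X_0$ and all real $z$ with $|z|\le r_1$. Here we round $z$ to the grid. This changes $g$ and $\tilde F$ by $O(h^2)$, which is absorbed by the error term in (B.2) and the term $Ch^2$.

**Step 2: The smallest scale.** Let $\xi>0$ satisfy $|A|\xi=\hat\rho\xi$, and define
$$I(t)=\frac1t\sum_{x\in\mathcal X_0}\sum_j\int_{-\xi_jt}^{\xi_jt}f_{xj}(s)\,ds,\qquad J(t)=I(t)+t^2+\delta.$$

Suppose that $u(x,m)=O(\delta)$ at a state with $|z|=O(h)$, and that $Q_{xy}>0$. Then (B.1) gives $E\,u(y,m')=O(\delta)$. By (B.2), the integral of $f_{yj}$ over $[-K_1h,K_1h]$ is $O(h\delta)$ for each fixed $K_1$. Also, $|z'|=O(h)$ with probability at least one half, so $u(y,\cdot)=O(\delta)$ at some state with $|z|=O(h)$.

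Start from $(x^\circ,m^\circ)$ and repeat this along paths to each state of $\mathcal X_0$. We obtain

$$J(K_1h)=O(\delta)\qquad\text{for every fixed }K_1. \tag{B.4}$$

In particular, there are numbers $z^*_j=O(h)$ such that $f_{xj}(z^*_j)=O(\delta)$ for all $x\in\mathcal X_0$.

**Step 3: Polynomial growth.** Fix $\rho'\in(1,\hat\rho)$. Let $Y$ have a continuous density that is positive exactly on $\prod_j(-\xi_j,\xi_j)$. The density of $(AY)_j$ is positive on $(-\hat\rho\xi_j,\hat\rho\xi_j)$.

By (F2), there are $K_1$ and $r_2$ with the following property for $K_1h\le t\le r_2$. If independent noise with density $\gamma_j$ is subtracted from $\tilde F_j(tY)$, the result has density at least $1/(Ct)$ on $[-\rho'\xi_jt,\rho'\xi_jt]$.

Put $z=tY$ in (B.3), take expectations, and sum over $x\in\mathcal X_0$. Every state in $\mathcal X_0$ has a predecessor in $\mathcal X_0$, so $J(\rho't)\le CJ(t)$. Since $tJ(t)$ is nondecreasing, there is $\bar p\geq0$, independent of $N$, such that

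$$J(t)\le C(t/s)^{\bar p}J(s)\qquad\text{for }K_1h\le s\le t\le r_2. \tag{B.5}$$

**Step 4: Choice of scale.** Put $\varphi(s)=\log J(e^s)$, $s_0=\log(K_1h)$ and $s_1=\log r_2$. By (B.4) and $J(r_2)\ge r_2^2$,
$$M:=\varphi(s_1)-\varphi(s_0)-q(s_1-s_0)\ge\log(h^q/\delta)-C\to\infty.$$
By (B.5), $\sqrt M\le s_1-s_0$ for large $N$. Define
$$\psi(s)=qs+\frac{\bar p+1}{\sqrt M}\Big((s-s_1+\sqrt M)^+\Big)^2,$$
and let $s_N$ maximize $\varphi-\psi$ on $[s_0,s_1]$.

Comparing with $s_1$, and using that $\psi$ is nondecreasing, gives
$$\varphi(s_N)-\varphi(s_0)\ge M-(\bar p+1)\sqrt M\to\infty.$$
By (B.5), it follows that $s_N-s_0\to\infty$.

Next, $\psi'\ge\bar p+1$ on $[s_1-\sqrt M/2,s_1]$. If $s_N>s_1-\sqrt M/4$, then (B.5) would make $\varphi-\psi$ larger at $s_N-\sqrt M/4$. Hence $s_1-s_N\to\infty$.

Put $t_N=e^{s_N}$. We have shown that
$$t_N\to0,\qquad h/t_N\to0,\qquad \delta/J(t_N)\to0.$$
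On $[s_0,s_1]$, the slope $\psi'$ lies in $[q,q+2\bar p+2]$, and its Lipschitz constant tends to zero. Pass to a subsequence along which $\psi'(s_N)\to p\ge q$. Maximality then gives

$$\limsup_N J(tt_N)/J(t_N)\le t^p\qquad\text{for every }t>0. \tag{B.6}$$

**Step 5: The limit.** Along a further subsequence, $t_N^2/J(t_N)\to\kappa\in[0,1]$. By (B.6), $\kappa t^2\le t^p$ for all $t>0$. So $\kappa=0$ unless $p=2$.

By (B.6) again, the measures with densities $s\mapsto f_{xj}(t_Ns)/J(t_N)$ are locally bounded. Along a subsequence, they converge vaguely to measures $\nu_{xj}$ satisfying

$$\sum_{x,j}\nu_{xj}([-\xi_jt,\xi_jt])\le t^{p+1},\qquad \sum_{x,j}\nu_{xj}([-\xi_j,\xi_j])\ge1-\kappa. \tag{B.7}$$

In particular, they have no mass at zero, and $(\nu,\kappa)\ne0$.

Let $S\subseteq\mathcal X$ be nonempty. Let $Y$ have a continuous, compactly supported density on the coordinate subspace $\mathbb R^S$. For a linear function $Z$ of $Y$, write $\langle\nu,Z\rangle$ for the integral of the density of $Z$ against $\nu$. Set this to zero if $Z\equiv0$.

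In (B.3), put $z_j=t_NY_j$ for $j\in S$, and $z_j=z_j^*$ otherwise. Take expectations and divide by $J(t_N)$. On the left, the terms with $j\notin S$ tend to zero by Step 2. On the right, drop the nonnegative terms with $(AY)_j\equiv0$. Then (F2) gives

$$\sum_j\langle\nu_{xj},Y_j\rangle\ \ge\ \kappa E\tilde G_x(Y)+\beta'\sum_yQ_{xy}\sum_j\langle\nu_{yj},(AY)_j\rangle. \tag{B.8}$$

**Step 6: Averaging over dilations.** For $\varepsilon>0$ and $t\neq0$, let
$$w_\varepsilon(t)=|t|^{-p-1}e^{-\varepsilon|\log|t||},\qquad a^\varepsilon_{xj}=\int w_\varepsilon\,d\nu_{xj}.$$
These integrals are finite, by (B.7) applied to dyadic intervals. Put $\kappa^\varepsilon=\kappa\int t^2w_\varepsilon(t)\,dt$ if $\kappa>0$, and $\kappa^\varepsilon=0$ otherwise. This is finite too, since $\kappa>0$ forces $p=2$. The vector $(a^\varepsilon,\kappa^\varepsilon)$ is nonzero.

For $Z\not\equiv0$, a change of variables gives
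$$\int\langle\nu_{xj},tZ\rangle\,w_\varepsilon(t)\,dt=\int E\Big[\frac{w_\varepsilon(s/Z)}{|Z|}\Big]\nu_{xj}(ds).$$
By the triangle inequality in the exponent, this quantity lies between the two numbers $a^\varepsilon_{xj}E[|Z|^pe^{\mp\varepsilon|\log|Z||}]$.

Given $z\ne0$, let $S$ be its support. Apply (B.8) to $tY$, integrate against $w_\varepsilon(t)\,dt$, and let the support of $Y$ shrink to $z$. Dropping the terms with $(Az)_j=0$, we obtain
$$\sum_{j:\,z_j\ne0}a^\varepsilon_{xj}|z_j|^pe^{\varepsilon|\log|z_j||}\ \ge\ \kappa^\varepsilon\tilde G_x(z)+\beta'\sum_yQ_{xy}\sum_{j:\,(Az)_j\ne0}a^\varepsilon_{yj}|(Az)_j|^pe^{-\varepsilon|\log|(Az)_j||}.$$

Normalize $(a^\varepsilon,\kappa^\varepsilon)$ to have sum one, and take a limit point $(a,\kappa')$ as $\varepsilon\to0$. Then $\kappa'=0$ unless $p=2$, and

$$W_{p,a_x}(z)\ \ge\ \kappa'\tilde G_x(z)+\beta'\sum_yQ_{xy}W_{p,a_y}(Az)\qquad\text{for all }z\text{ and }x\in\mathcal X_0. \tag{B.9}$$

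**Step 7: Contradiction.** Let $\omega>0$ be a left Perron vector of $Q$ on $\mathcal X_0$. If $\kappa'=0$, summing (B.9) against $\omega$ and using Lemma 4.1(3) gives

$$\beta'\rho(Q)\Lambda(p)\le1. \tag{B.10}$$

For $p\geq1$ we have $\Lambda(p)\ge\hat\rho^{\,p}/d$, with $\hat\rho>1$. So the exponents $p$ stay bounded as $\beta'\uparrow\beta$.

Take a limit point of $(p,a,\kappa')$. The map $p\mapsto|s|^p$ is continuous on $[0,\infty)$ for each real $s$, under our convention. The limit therefore satisfies (B.9) with $\beta'=\beta$. It also has $p\ge q$, and $\kappa'=0$ unless $p=2$.

If $\kappa'=0$, then (B.10) gives $b\Lambda(p)\le1$, contrary to hypothesis. If $\kappa'>0$, the definition of $\tilde G$ shows that the diagonal forms $W_{2,a_x}/\kappa'-C_1|z|^2$ solve (4.2), again contrary to hypothesis. This proves the pointwise bound.

The bound on $e_N(R)$ follows because $v\ge V^*$ everywhere and, by Assumption 3.3, $c(|z|\le Kh)\ge1/2$ for large $K$. □

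## C Proofs of the Upper Bounds

**Proof of Theorem 5.2.** We first construct a separable $\hat v\ge-C$ with $T\hat v\le\hat v$ on $R$.

If $\bar b\Lambda(p)<1$, put $b''=\bar b$ and $\zeta=(1,\dots,1)$. Otherwise $p\le2$ and $b\Lambda(p)<1$. In that case choose $b''\in(b,1)$ with $b''\Lambda(p)<1$, and a vector $\zeta>0$ with $\beta Q\zeta<b''\zeta$.

There are $W=W_{p,a}$ with $a>0$, and $\theta<1$, such that $b''W(\tilde F(z))\le\theta W(z)$ on $R$. For oblivious rivals this follows from the definition of $\Lambda$. For small $R_r$ it follows from homogeneity and $\tilde F(z)=Az+O(|z|^2)$.

We have $E|m'-F(m)|^p=O(N^{-p/2})$, and $|s+t|^p\le(1+\varepsilon)|s|^p+C_\varepsilon|t|^p$ for every $\varepsilon>0$. So for large $C_2$, the function $Z=W+C_2N^{-p/2}$ satisfies

$$Z(z)-b''EZ(z')\ge(|z|^p+N^{-p/2})/C\qquad\text{on }R. \tag{C.1}$$

The constants do not depend on $r$ once $r$ is small. Put
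$$\hat v=L+K_N\zeta_xZ,\qquad K_N=KN^{(p-2)^+/2}.$$
Since $|z|^2+1/N\le CN^{(p-2)^+/2}(|z|^p+N^{-p/2})$, Lemma A.2 and (C.1) let us fix $K$ so that
$$K_N\zeta_x\big(Z(z)-b''EZ(z')\big)\ge(TL-L)(x,m)\qquad\text{on }R.$$

It remains to check that
$$T\hat v\le TL+K_Nb''\zeta_xEZ(z').$$
When $b''=\bar b$, this follows from the definition of $\bar b$. In the other case $K_N=K$. For small $r$ and large $N$, both $EL(\cdot,m')$ and $E\hat v(\cdot,m')$ then lie in a ball around $\bar w$ on which $DH\,\zeta\le b''\zeta$. The mean value theorem gives the inequality. Thus $T\hat v\le\hat v$ on $R$. By Assumption 3.3 and Lemma A.2,
$$E_c|\hat v-V^*|=O(N^{-\min(p,2)/2}).$$

For the last statement of the theorem, take instead $\hat v=L+U+C_2/N$, where $U$ is a strict solution. By Lemma A.2, $T\hat v\le\hat v$ on $R_r$ for small $r$ and large $C_2$, and $E_c|\hat v-V^*|=O(1/N)$.

If $R=D$, the proof is complete. If $R=R_r$, put $v=\hat v+C_3/N$ on $R_r$, and $v=\bar V$ elsewhere. The map $F$ sends $R_r$ into its interior, so $P(m'\notin R_r)=O(1/N)$ from $R_r$. Since $\hat v\ge-C$, it follows that $Tv\le T\hat v+(\beta C_3+C)/N$ on $R_r$. Hence $v$ is feasible for large $C_3$. Finally, $c(m\notin R_r)=O(1/N)$, so the modification adds only $O(1/N)$ to the error. □

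**Proof of Proposition 5.4.** The preceding proof applies with $p=2$ and $b''=\bar b$ to any positive definite quadratic form $W$ in the span that satisfies $W(Az)\le W(z)$. For part 2, take $W(z)=\|z\|^2$.

For part 1, put $z_\emptyset=-\sum_{j\in\mathcal X}z_j$ and $W(z)=\sum_iz_i^2/\bar m_i$, where the sum runs over $\mathcal X\cup\{\emptyset\}$. This is a separable function plus a multiple of $n^2$. The Cauchy–Schwarz inequality gives
$$\Big(\sum_iz_iP_{ij}\Big)^2\le\bar m_j\sum_i\frac{z_i^2}{\bar m_i}P_{ij}.$$
Divide by $\bar m_j$ and sum over $j\in\mathcal X\cup\{\emptyset\}$. The result is $W(Az)\le W(z)$, the classical data processing inequality. □

## D Proof of Theorem 6.1

In this appendix, $y=n-\bar n$, where $\bar n=\lambda/(\lambda+1-\sigma)$. Let $\varepsilon>0$ be small, and put $\eta=(1-|\sigma-\lambda|)\varepsilon/4$. Constants do not depend on $\varepsilon$, and $N$ is large given $\varepsilon$.

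Call an entry rule *regular* if it fills vacancies with probabilities in $[\lambda-\eta,\lambda+\eta]$. No continuity is required. Every feasible $v$ satisfies $v\ge V^*\ge\min\pi^N/(1-b)$. So every iterate from the first onward is regular.

**Step 1: Bounds for a regular rule.** Here $L=\bar w+\ell y$, with $\bar w=\pi(\bar n)/(1-b)$ and $\ell=\pi'(\bar n)/(1-b(\sigma-\lambda))$. Put $g(y)=\pi(n)-\pi(\bar n)-\pi'(\bar n)y$. There is $\kappa>0$ with $\kappa y^2\le g(y)\le Cy^2$.

Under a regular rule, $|Ey'-(\sigma-\lambda)y|\le\eta$, and $y'$ has variance $O(1/N)$. Therefore
$$V^*-L=\sum_tb^tE\,g(y_t)+O(\varepsilon),$$
and so

$$-C_1\varepsilon\le V^*-L\le C(y^2+\varepsilon). \tag{D.1}$$

Let $v$ be feasible against this rule, and put $u=v(2,\cdot)-L+C_1\varepsilon$. Then $u$ is separable and nonnegative.

Fix $b'<b$ with $b'(\lambda+\sigma)>1$. With probability tending to one, uniformly, both coordinates of $z'$ are within $\varepsilon$ of those of $(-\lambda y,\sigma y)$. Since $u\ge0$, each $m$ has a successor $m^+$ in this set with $bE\,u(m')\ge b'u(m^+)$. Taking the successor separately for each $x$, feasibility gives

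$$v(x,m)-L(m)\ \ge\ \kappa y^2-C\varepsilon+b'u(m^+). \tag{D.2}$$

In particular, taking $x=2$, we have $u(m)\ge\kappa y^2-C\varepsilon+b'u(m^+)$.

**Step 2: A lower bound on $u$.** Fix $r>0$ so that the cube $|z|_\infty\le2r$ lies in $D$. Put $r'=\min(\lambda,\sigma)r/4$. Call an ordered pair of grid states $(m,\tilde m)$ *admissible* if
$$|y+\tilde y|\le r\qquad\text{and}\qquad \Delta:=y-\tilde y\in[r',r].$$
Let $(m,\tilde m)$ minimize $(u(m)+u(\tilde m))/\Delta$ among admissible pairs, and call the minimum $S\ge0$. Let $m^\circ$ be any grid state with $|z^\circ|_\infty\le2\varepsilon$. We claim that

$$u(m^+)+u(\tilde m^+)\ge S\big((\lambda+\sigma)\Delta-4\varepsilon\big)-2u(m^\circ). \tag{D.3}$$

Suppose first that $\Delta\le r/2$. Form the pair
$$\big((\tilde m_1^+,m_2^+),\ (m_1^+,\tilde m_2^+)\big).$$
Its difference in size is $(\lambda+\sigma)\Delta$, and its sum of excess sizes is $(\sigma-\lambda)(y+\tilde y)$, each up to $4\varepsilon$. Since $1<\lambda+\sigma<2$ and $|\sigma-\lambda|<1$, this pair is admissible for small $\varepsilon$. By separability, its total under $u$ is $u(m^+)+u(\tilde m^+)$. This proves (D.3) in the first case.

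Suppose next that $\Delta>r/2$. Form the two pairs
$$\big((m_1^\circ,m_2^+),\ (m_1^\circ,\tilde m_2^+)\big)\qquad\text{and}\qquad\big((\tilde m_1^+,m_2^\circ),\ (m_1^+,m_2^\circ)\big).$$
Their differences are $\sigma\Delta$ and $\lambda\Delta$, each up to $2\varepsilon$. Their sums are $\sigma(y+\tilde y)$ and $-\lambda(y+\tilde y)$, each up to $6\varepsilon$. Both pairs are admissible for small $\varepsilon$. Their combined total under $u$ is $u(m^+)+u(\tilde m^+)+2u(m^\circ)$, which proves (D.3) in this case too.

For small $\varepsilon$ we have $b'((\lambda+\sigma)\Delta-4\varepsilon)\ge\Delta$. Also $y^2+\tilde y^2\ge r'^2/2$. Combining (D.2) and (D.3) gives
$$S\Delta\ \ge\ \kappa r'^2/2-C\varepsilon+S\Delta-2u(m^\circ).$$
Hence $u(m^\circ)\ge\kappa r'^2/4-C\varepsilon$.

**Step 3: The entry cutoff.** If $|y|\le\varepsilon$, then $|z^+|_\infty\le2\varepsilon$. Apply Step 2 with $m^\circ=m^+$ in (D.2), and use (D.1). For small $\varepsilon$, there is $\varepsilon_1>0$ such that

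$$v(x,m)\ge\bar w+2\varepsilon_1\quad\text{and}\quad V^*(x,m)\le\bar w+\varepsilon_1\qquad\text{whenever }|y|\le\varepsilon. \tag{D.4}$$

The first inequality holds for every $v$ feasible against any regular rule. The second holds for the true value under any regular rule, not necessarily the same one.

Under a regular rule,
$$\|y'\|_{L^2}\le|\sigma-\lambda|\,\|y\|_{L^2}+\eta+O(N^{-1/2}).$$
More precisely, $|y_t|$ is bounded pathwise by $|\sigma-\lambda|^t+\varepsilon/4$ plus a geometrically weighted sum of noise terms, whose $L^2$ norm is $O(N^{-1/2})$. So any invariant distribution gives probability tending to one to $|y|\le\varepsilon/2$. From those states, $|y'|\le\varepsilon$ with probability tending to one, under every regular rule. Counting the firm's own slot changes these quantities by $O(1/N)$.

From the second iterate onward, both the preceding rule and the new rule are regular. We have $v\ge0$, and $V^*$ is uniformly bounded. By (D.4), the new cutoff therefore exceeds the true value of entry under the new rule by at least $\beta\varepsilon_1-o(1)$, on a set of invariant probability tending to one. The theorem follows with $\varepsilon_0=\beta\varepsilon_1/2$. □
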